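\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{fullpage}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}

\newcommand{\ep}{\varepsilon}
\newcommand{\bs}{\boldsymbol}
\newcommand{\p}{\partial}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Os}{\mathcal{O}^*}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}

\title{Navier--Stokes system with do-nothing conditions: Finite-time blow-up under a distributed control in a class of planar perforated domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
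We study the two-dimensional Navier--Stokes equations with the no-slip condition on one part of the boundary and the Neumann, or do-nothing, condition on the rest. We show that global existence fails. There are smooth bounded perforated domains in which, for every viscosity and every integer $k\ge0$, a distributed control of class $C^k$ up to the final time drives the fluid from rest to infinite kinetic energy in finite time. No finite-energy weak solution exists up to that time. The construction is local and requires two facing arcs of the Neumann boundary with a prescribed, slightly curved shape. It applies to suitable periodic perforations and to arbitrarily small smooth perturbations of the ends of a straight channel. For the straight channel itself, we find a smooth control with an unbounded line of stationary states.
\end{abstract}

\section{Introduction}
This article concerns the Navier--Stokes equations in a bounded planar domain with holes (see Section \ref{sec2}), driven by a control distributed in the interior. The fluid adheres to the outer wall, and on the boundary of the holes it satisfies the Neumann condition
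\begin{equation}\label{dn}
\nu\,\p_{\bs n}\bu-p\,\bs n=\bs 0 .
\end{equation}
We ask the question that precedes any optimal control problem (OCP) for this system: does every control produce a state?

For the Stokes equations the answer is yes. Garg and Sardar \cite{GS} studied the homogenization of an interior OCP for the stationary Stokes system in a periodically perforated domain with these boundary conditions. Their analysis starts from an energy estimate, which bounds the state by the control. When inertia is included, \eqref{dn} lets kinetic energy enter through the holes, and that estimate is lost. This does not happen under the no-slip condition on the whole boundary, for which the planar problem is globally well posed (see \cite{Temam}).

Condition \eqref{dn} is also the standard \emph{do-nothing} condition on the open ends of a computational domain. Heywood, Rannacher and Turek \cite{HRT} analyzed it, obtained solutions for small data, and drew attention to the lack of an a priori bound for large data. Local existence results were proved in \cite{KS,BK}. Existence for large data has been obtained for modified problems, in which one adds a backflow term to the boundary condition \cite{BF,BM} or passes to a variational inequality \cite{KN}. In the context of optimal control, the authors in \cite{VW} avoided the difficulty through the choice of the tracking term. The work closest to ours is that of Lanzend\"orfer and Hron \cite{LH}. They showed that purely radial flows between two concentric open boundaries, which obey an ordinary differential equation, can blow up and can have two steady states or none. A nonzero radial flow does not admit a no-slip wall, and for channels with such walls their evidence is numerical. To our knowledge, global existence for the mixed no-slip and do-nothing problem has remained open, even in two dimensions.

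The present article gives a negative answer. Let $k\ge0$, and let $m\ge 3k+12$ be even. Suppose that the Neumann boundary contains two arcs $y=cx^{m+2}$ and $y=h+cx^{m+2}$, with $c,h>0$ and $x$ near $0$, and that the region between them is filled with fluid. We prove in Theorem \ref{main} that, for all $\nu,T>0$, there is a control of class $C^k$ on the closed space-time domain whose state starts from rest, is smooth for $t<T$, and satisfies
\[
\int|\bu(t)|^2\asymp (T-t)^{-(2m+5)/3}\qquad\text{as }t\uparrow T .
\]
Consequently there is no finite-energy weak solution on $(0,T)$. The rest of the (Lipschitz) domain and the position of the walls play no role. One smooth periodic perforation serves for all $k$ and all small periods. We also show in Theorem \ref{steady} that the stationary problem in a straight channel has no a priori bound.

The singularity is a thin jet that leaves one hole and enters the other. The main difficulty is the nonlocal pressure. In general it transmits an unbounded velocity to the walls, where it creates boundary layers at unbounded Reynolds number. We overcome this by letting the jet concentrate at a point where the curvature of the boundary vanishes to high order. The jet is then far stronger than the flow it induces, and its evolution reduces to a system in one space variable. The inviscid part of that system is a fast diffusion equation in which the Lagrangian label plays the role of time, and it has a self-similar solution of the required form. The remaining errors are removed by one elliptic problem whose weight degenerates in the jet. The general strategy of constructing a singular flow whose defect is a regular force has been used for the Euler equations by C\'ordoba and Mart\'inez-Zoroa \cite{CM}, with a different mechanism. Our first approximation belongs to the classical family of flows that are affine in one coordinate (see \cite{DR}).

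The article is organized as follows. Section \ref{sec2} describes the domains and the notation, and Section \ref{sec3} states the problem. Section \ref{sec4} proves uniqueness and treats the stationary problem. Section \ref{sec5} contains a lemma on singular ordinary differential equations. We use it in Section \ref{sec6} to solve the one-dimensional limit problem. The blow-up results are proved in Section \ref{sec7}.

\section{Domain description and Notation}\label{sec2}
\subsection{Domain description}
Let $\Os\subset\R^2$ be a bounded Lipschitz domain, with points $(x,y)$. Its boundary is the disjoint union of a closed part $\Gamma_0$, the wall, and a relatively open part $\Gamma_1$, the Neumann boundary.

\begin{defn}\label{gap}
Let $m\ge 12$ be even. We say that $\Os$ has a \emph{gap of order $m$} if, after a rigid motion, there are $r_0,h,\delta>0$ such that
\[
\mathcal G=\{(x,y)\,|\ |x|<r_0,\ \gamma(x)<y<\gamma(x)+h\},\qquad \gamma(x)=\frac{\delta\,x^{m+2}}{(m+1)(m+2)},
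\]
is contained in $\Os$, and the lower and upper arcs of $\mathcal G$ are contained in $\Gamma_1$.
\end{defn}

To give examples, choose for each even $m\ge12$ a smooth cut-off function $\chi_m$ that equals $1$ near a point $x_m$. We take the supports to be pairwise disjoint and contained in a fixed compact subset of $(2/5,3/5)$. If $\delta_m>0$ decreases fast enough, then
\[
\gamma_*(x)=\sum_m\delta_m\,\chi_m(x)\,(x-x_m)^{m+2}
\]
is smooth, and it lies in any prescribed $C^\infty$-neighborhood of zero.

\begin{enumerate}[label=(\alph*)]
\item \emph{Periodic perforations.} Let $Y\subset W=(0,1)^2$ be a smooth closed topological disc whose part over $2/5<x<3/5$ is $\{1/4\le y-\gamma_*(x)\le 3/4\}$. From a smooth bounded domain $\mathcal O$, remove the holes $\ep(\ell+Y)$ for all $\ell\in\mathbb Z^2$ with $\ep(\ell+W)\subset\mathcal O$, and put $\Gamma_0=\p\mathcal O$. The resulting smooth domain $\Os_\ep$ has gaps of all orders as soon as $\mathcal O$ contains two vertically adjacent cells.

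\item \emph{Channels.} The domain $\{0<x<1,\ 0<y-\gamma_*(x)<h\}$, with $\Gamma_0$ its two straight sides, has gaps of all orders.

\item \emph{Perturbations of arbitrary holes.} Remove finitely many, and at least two, disjoint smooth closed topological discs from a bounded convex domain $\mathcal O$, and put $\Gamma_0=\p\mathcal O$. A shortest segment joining two different holes crosses only fluid and is normal to both holes. Near its ends, their boundaries are graphs $y=\gamma_0(x)$ and $y=h+\gamma_1(x)$ with $\gamma_i=O(x^2)$. Replace $\gamma_i$ by $\gamma_i+\chi(x/r)(x^{m+2}-\gamma_i)$, where $\chi$ is a cut-off function equal to $1$ near $0$ and $r$ is small. This creates a gap of order $m$ and changes the boundary by $O(r)$ in $C^1$.
\end{enumerate}

\subsection{Notation}
\begin{itemize}
\item Bold symbols denote vectors, and $\bs n$ is the outward unit normal.
\item $a\asymp b$ means that $a/b$ lies between two positive constants. Constants may depend on the domain and on $\nu,T,m,k$, but not on the point or on $t$.
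\item $s=\gamma'$ and $\kappa=\gamma''=\delta x^m$. In the gap, $z=y-\gamma(x)\in(0,h)$.
\item $\tau=T-t$ and $\rho=(x^6+\tau^2)^{1/6}$. We regard functions of $t$ also as functions of $\tau$, so that $\p_t=-\p_\tau$.
\item $\mathbb H=(\R\times[0,\infty))\setminus\{(0,0)\}$.
\item $\cH^d$ is the space of $\phi\in C^\infty(\mathbb H)$ with $\phi(\ell x,\ell^3\tau)=\ell^d\phi(x,\tau)$ for all $\ell>0$. Smoothness up to $\tau=0$ for $x\ne0$ is part of the definition. We call $d$ the degree of $\phi$.
\item For the fixed integer $k$, a smooth function $\phi(x,z,t)$ on a bounded box with $t<T$ belongs to $S^d$ if
\begin{equation}\label{symb}
|\p_x^i\p_z^j\p_t^l\phi|\le C_{ijl}\,\rho^{\,d-i-j-3l}\qquad\text{for all } i,j\ge0 \text{ and } 0\le l\le k+2 .
\end{equation}
It belongs to $S_*^d$ if \eqref{symb} holds for $l\le k+1$. In a formula, $S^d$ stands for some element of that class.
\end{itemize}
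The classes $S^d$ decrease as $d$ increases, and $S^dS^{d'}\subset S^{d+d'}$. The operators $\p_x,\p_z$ map $S^d$ to $S^{d-1}$, the operator $\p_t$ maps it to $S_*^{d-3}$, and $\int_0^z$ preserves it. A function in some $S^d$ that vanishes for small $\rho$ belongs to every $S^{d'}$, and likewise for $S^d_*$. Elements of $\cH^d$ satisfy \eqref{symb} for all $l$.

\section{Problem description}\label{sec3}
Given $\nu,T>0$ and a control $\bt\in (L^2(\Os\times(0,T)))^2$, the state equations are
\begin{equation}\label{NS}
\left\{
\begin{array}{rll}
\p_t\bu+(\bu\cdot\nabla)\bu-\nu\Delta\bu+\nabla p&=\bt&\text{in }\Os\times(0,T),\\[1mm]
\operatorname{div}\bu&=0&\text{in }\Os\times(0,T),\\[1mm]
\nu\,\p_{\bs n}\bu-p\,\bs n&=\bs0&\text{on }\Gamma_1\times(0,T),\\[1mm]
\bu&=\bs0&\text{on }\Gamma_0\times(0,T),\\[1mm]
\bu(0)&=\bs0&\text{in }\Os .
\end{array}\right.
\end{equation}
Let $\mathcal V=\{\bs\phi\in (H^1(\Os))^2\,|\ \operatorname{div}\bs\phi=0,\ \bs\phi|_{\Gamma_0}=\bs0\}$.

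\begin{defn}
Let $0<T'\le T$. A (finite-energy) weak solution of \eqref{NS} on $(0,T')$ is a function $\bu\in L^\infty(0,T';(L^2(\Os))^2)\cap L^2(0,T';\mathcal V)$ such that, for all $\bs\phi\in\mathcal V$ and almost every $t<T'$,
\begin{equation}\label{weak}
\int_{\Os}\bu(t)\cdot\bs\phi+\int_0^t\!\!\int_{\Os}\big(\nu\nabla\bu:\nabla\bs\phi+(\bu\cdot\nabla)\bu\cdot\bs\phi\big)=\int_0^t\!\!\int_{\Os}\bt\cdot\bs\phi .
\end{equation}
We call $\bt$ \emph{admissible} if a weak solution $\bu(\bt)$ exists on $(0,T)$.
\end{defn}

A solution of \eqref{NS} that is smooth on $\overline{\Os}\times[0,T']$ is a weak solution on $(0,T')$, by integration by parts. The counterpart of the OCP in \cite{GS} is to minimize
\begin{equation}\label{cost}
J(\bt)=\frac12\int_0^T\!\!\int_{\Os}|\bu(\bt)-\bu_d|^2+\frac\beta2\int_0^T\!\!\int_{\Os}|\bt|^2
\end{equation}
over the admissible controls, where $\bu_d$ is square integrable and $\beta>0$.

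\section{A priori estimates and their failure}\label{sec4}
A smooth solution satisfies
\[
\frac12\frac{d}{dt}\int_{\Os}|\bu|^2+\nu\int_{\Os}|\nabla\bu|^2=\int_{\Os}\bt\cdot\bu-\frac12\int_{\Gamma_1}|\bu|^2\,\bu\cdot\bs n ,
\]
and the last term has no sign. The usual estimate for the difference of two solutions is still available. We recall it, since it turns blow-up into nonexistence.

\begin{lem}\label{uniq}
Problem \eqref{NS} has at most one weak solution on $(0,T')$.
\end{lem}
\begin{proof}
Write $\|\cdot\|_q$ for the norm in $L^q(\Os)$. By Ladyzhenskaya's inequality $\|\phi\|_4^2\le C\|\phi\|_2\|\phi\|_{H^1}$, a weak solution lies in $L^4$ in space and time, and its convective term lies in $L^{4/3}$. Hence, after mollification in time, the equation for the difference $\bs d=\bu_1-\bu_2$ of two weak solutions may be tested with $\bs d$. Using Young's inequality, we get
\begin{align*}
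\frac12\frac d{dt}\|\bs d\|_2^2+\nu\|\nabla\bs d\|_2^2&\le\|\bu_1\|_4\|\nabla\bs d\|_2\|\bs d\|_4+\|\nabla\bu_2\|_2\|\bs d\|_4^2\\
&\le\nu\|\bs d\|_{H^1}^2+C\big(\|\bu_1\|_4^4+\|\nabla\bu_2\|_2^2\big)\|\bs d\|_2^2 .
\end{align*}
Since $\bs d(0)=\bs0$, Gronwall's lemma gives $\bs d=\bs 0$.
\end{proof}

The next theorem shows, in the simplest geometry, that a bounded cross flow $f$ can sustain an arbitrarily strong flow $g$ between two Neumann boundaries.

\begin{thm}\label{steady}
Let $\Os=(0,1)\times(0,h)$, with $\Gamma_0$ the sides $x=0$ and $x=1$, and let $\nu>0$. There is a time-independent $\bt\in (C^\infty(\overline{\Os}))^2$ for which the first four equations of \eqref{NS} have a whole affine line of smooth stationary velocity fields. In particular, no norm of a stationary state is bounded in terms of the control.
\end{thm}
\begin{proof}
Suppose that $f\in C_c^\infty(0,1)$ and $g\not\equiv0$ satisfy
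\begin{equation}\label{eig}
-\nu g''+fg'-f'g=0,\qquad g(0)=g(1)=0 .
\end{equation}
For any $\Lambda\in\R$, put $\bu=(f,\ \Lambda g-yf')$ and $p=-\nu f'$. This field is divergence free and vanishes on $\Gamma_0$. Also $\nu\p_y\bu=(0,p)$, which is \eqref{dn} on both ends. By \eqref{eig}, the momentum equation holds with
\[
\bt=\big(ff'-2\nu f'',\ y\,(f'^2-ff''+\nu f''')\big),
\]
and this control does not depend on $\Lambda$.

It remains to solve \eqref{eig}. The substitution $g=\phi\exp\big(\frac1{2\nu}\int_0^xf\big)$ turns it into the Dirichlet problem for the self-adjoint operator $-\nu\p_x^2+\frac{f^2}{4\nu}-\frac32f'$. Take $\phi_1=\sin\pi x$ and $f_1=-6\nu\chi\phi_1'/\phi_1$, with $\chi\in C_c^\infty(0,1)$ and $0\le\chi\le1$. For $f=f_1$, the quadratic form of the operator at $\phi_1$ equals
\[
\int_0^1\Big(\nu\phi_1'^2+\frac{f_1^2\phi_1^2}{4\nu}+3f_1\phi_1\phi_1'\Big)=\nu\int_0^1(1+9\chi^2-18\chi)\,\phi_1'^2 .
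\]
This is negative when $\chi=1$ on a large enough subinterval. The lowest eigenvalue is therefore negative for $f=f_1$, and it is positive for $f=0$. By continuity it vanishes for some multiple $f$ of $f_1$.
\end{proof}

\section{A singular ordinary differential equation}\label{sec5}
Both the blow-up profile and its viscous corrections must be continued smoothly through a singular point of an equation of the form
\begin{equation}\label{ode}
\zeta^2F''+A(\zeta,F)\,F'=B(\zeta,F).
\end{equation}

\begin{lem}\label{odelem}
Let $A,B$ be smooth near $(0,F_0)$, with $A(0,F_0)>0$.
\begin{enumerate}[label=(\roman*)]
\item Let $F$ be continuous near $0$, with $F(0)=F_0$. Suppose that $F$ solves \eqref{ode} for $\zeta\ne0$ and that $F'=O(|\zeta|^{-N})$ for some $N$. Then $F$ is $C^\infty$ near $0$.
\item Equation \eqref{ode} has a $C^\infty$ solution near $0$ with $F(0)=F_0$.
\end{enumerate}
\end{lem}
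\begin{proof}
(i) Suppose that $\zeta^2P'+a(\zeta)P=b(\zeta)$ for $\zeta\neq0$, where $a(0)>0$ and $P$ grows at most like a power of $1/|\zeta|$. We claim that $P$ extends to a $C^j$ function whenever $a,b\in C^j$.

For $j=0$, let $E>0$ solve $\zeta^2E'=aE$ on each side of $0$. Then $(EP)'/E'=b/a$. As $\zeta\uparrow0$, we have $E\to\infty$. As $\zeta\downarrow0$, the function $E$ vanishes faster than any power, so $EP\to0$. In both cases l'H\^opital's rule gives $P\to b(0)/a(0)$. For $j\ge1$, the derivative $P'=(b-aP)/\zeta^2$ grows at most like a power and satisfies
\[
\zeta^2(P')'+(a+2\zeta)P'=b'-a'P .
\]
The case $j-1$, applied first to $P$ and then to $P'$, proves the claim.

Now take $P=F'$. If $F\in C^j$, then $a=A(\zeta,F)$ and $b=B(\zeta,F)$ are $C^j$, and so $F\in C^{j+1}$. Assertion (i) follows by induction.

(ii) The vector field $(\zeta^2,\ \zeta^2P,\ B-AP)$ in the variables $(\zeta,F,P)$ vanishes at the point $(0,F_0,B(0,F_0)/A(0,F_0))$. Its linearization there has eigenvalues $0,0,-A(0,F_0)$, and its kernel is a graph over the $(\zeta,F)$-plane. By the center manifold theorem \cite[Chapter 1]{Carr}, there is a locally invariant $C^2$ surface through that point, tangent to the kernel. Write it as $P=H(\zeta,F)$. Invariance means that $\zeta^2(H_\zeta+HH_F)=B-AH$. Hence the solution of $F'=H(\zeta,F)$, $F(0)=F_0$, solves \eqref{ode}. It is smooth by (i).
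\end{proof}

\section{Limit problem on the boundary of the gap}\label{sec6}
Fix an even $m\ge12$. The limit problem has two unknowns depending on $(x,t)$: the velocity $g$ of the jet across the gap, and the velocity $w$ along its arcs. With the stretching rate $e=w_x-\kappa g$, set
\begin{equation}\label{red}
\begin{aligned}
\cN_1(g,w)&=g_t+wg_x-eg-\nu g_{xx},\\
\cN_2(g,w)&=w_t+we-\nu(2e_x-\kappa g_x).
\end{aligned}
\end{equation}
Section \ref{sec7} will show that the Navier--Stokes problem reduces to $\cN_1=\cN_2=0$, up to regular errors. In this system the jet amplifies $w$ through the term $\kappa gw$, and the stretching by $w$ amplifies the jet. We first solve it for $\nu=0$.

\begin{prop}\label{profile}
There are $g_0\in\cH^{-m-3}$ and $w_0\in\cH^{-2}$, with $g_0>0$ and $w_0<0$ on $\mathbb H$, such that
\begin{equation}\label{inv}
Dg_0=(\p_xw_{0}-\kappa g_0)\,g_0,\qquad Dw_0=\kappa g_0w_0,\qquad\text{where } D=\p_t+w_0\p_x .
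\end{equation}
Moreover, $Z(x)=x/3+w_0|_{\tau=1}$ has exactly one zero $\xi_0$, which is positive and simple.
\end{prop}
\begin{proof}
We look for the trajectories $x=X(a,\tau)$ of $w_0$, where $a$ is a label. They will solve
\begin{equation}\label{fd}
X_{\tau\tau}+X^mX_a=0,\qquad X(\ell^{m+6}a,\ell^3\tau)=\ell X(a,\tau)\quad(\ell>0).
\end{equation}
Put $\lambda=(m+6)/3$. On the half-lines $a=\pm1$, Euler's relation for homogeneous functions expresses $I=X_a$ through $X$ and $X'=X_\tau$. There \eqref{fd} becomes
\begin{equation}\label{pm}
X''=-X^mI,\qquad I=\pm\frac{X-3\tau X'}{m+6},\qquad\text{and hence}\qquad I'=\pm\frac{3\tau X^mI-2X'}{m+6}.
\end{equation}
For $\tau>0$ we may also write $X=\tau^{1/3}F(\zeta)$ with $\zeta=a\tau^{-\lambda}$. Then \eqref{fd} becomes
\begin{equation}\label{Feq}
\lambda^2\zeta^2F''+\big(F^m+(\lambda^2+\tfrac\lambda3)\zeta\big)F'=\tfrac29F .
\end{equation}

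\noindent\textbf{Step 1: Negative labels.} Solve \eqref{pm} with the lower sign and with $X(0)=-1$, $X'(0)=1$. Let $[0,\tau_*)$ be the largest interval on which $X'>0$ and $I>0$. Since $m$ is even, $0<X'\le1$ there, so the solution cannot blow up at a finite $\tau_*$.

As long as $\tau\le2$, $\tau<\tau_*$ and $X\le0$, we have $|X''|\le(1+3\tau)/18$. This gives $X'\ge5/9$, and then $I>0$ by its definition. Thus $X$ becomes positive before the time $\min(2,\tau_*)$. Suppose that $\tau_*<\infty$. The inequality $I'\ge-3\tau X^mI/(m+6)$ gives $I(\tau_*)>0$. Then $3\tau_*X'(\tau_*)>X(\tau_*)>0$, which contradicts the definition of $\tau_*$. Hence $\tau_*=\infty$.

For $\tau\ge2$ we have $(m+6)I'\le2-6X(2)^mI$, so $I$ is bounded. Since $(\tau^{-1/3}X)'=\lambda\tau^{-4/3}I$, the function $\tau^{-1/3}X$ increases to a limit $\xi_0\in(0,\infty)$. We have obtained a solution of \eqref{Feq} for $\zeta<0$, with $F(0-)=\xi_0$ and $F'=\tau^{\lambda-1/3}I=O(1/|\zeta|)$ as $\zeta\uparrow0$.

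\smallskip
\noindent\textbf{Step 2: Positive labels.} For small $\zeta\ge0$, take the solution of \eqref{Feq} with $F(0)=\xi_0$ given by Lemma \ref{odelem}(ii). By Lemma \ref{odelem}(i), the two pieces form a smooth function, and \eqref{Feq} gives $F'(0)=\frac29\xi_0^{1-m}>0$. Thus $X=\tau^{1/3}F(\tau^{-\lambda})$ solves \eqref{pm} with the upper sign for large $\tau$, with $X'>0$ and $I>0$.

Continue this solution toward $\tau=0$. While $X'$ and $I$ are positive, $X=(m+6)I+3\tau X'$ is positive and decreases as $\tau$ decreases. So $X$ is bounded. The equation for $X'$ is then linear with bounded coefficients, which excludes blow-up. Moreover, $X''\le0$ and $I'\le CI$. Hence neither $X'$ nor $I$ can tend to zero as $\tau$ decreases. The solution therefore extends smoothly to $\tau=0$, and $X,X',I$ are positive on $[0,\infty)$.

\smallskip
\noindent\textbf{Step 3: Return to the variable $x$.} By homogeneity, Steps 1 and 2 define a solution $X\in C^\infty(\mathbb H)$ of \eqref{fd} with $X_a>0$, $X_\tau>0$ and $\pm X(\pm1,0)>0$. In particular, $X\to\pm\infty$ as $a\to\pm\infty$ for each $\tau$. Thus $(a,\tau)\mapsto(X,\tau)$ is a diffeomorphism of $\mathbb H$. Define
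\[
w_0(X,\tau)=-X_\tau,\qquad g_0(X,\tau)=\frac{X_a}{\delta X_\tau}.
\]
These functions have the stated signs and degrees, and $D$ equals $-\p_\tau$ at fixed $a$. Therefore $Dw_0=X_{\tau\tau}=-X^mX_a=\kappa g_0w_0$. Also $DX_a=(\p_xw_0)X_a$, and logarithmic differentiation of $g_0=-X_a/(\delta w_0)$ gives the other equation in \eqref{inv}. Finally, $Z(F(a))=\lambda aF'(a)$ and $F'>0$. So $Z$ vanishes only at $\xi_0=F(0)$, and $Z'(\xi_0)=\lambda$.
\end{proof}

The linearization of the inviscid part of \eqref{red} at $(g_0,w_0)$ is
\begin{align*}
L_1(\hat g,\hat w)&=D\hat g-g_0\hat w_x+(2\kappa g_0-\p_xw_0)\hat g+(\p_xg_0)\hat w,\\
L_2(\hat g,\hat w)&=D\hat w+(\p_xw_0-\kappa g_0)\hat w-\kappa w_0\hat g .
\end{align*}
The next lemma shows that it can be inverted in every degree, without compatibility conditions.

\begin{lem}\label{lin}
Let $j\ge1$, $R_1\in\cH^{j-m-6}$ and $R_2\in\cH^{j-5}$. There are $\hat g\in\cH^{j-m-3}$ and $\hat w\in\cH^{j-2}$ with $L_i(\hat g,\hat w)=R_i$ for $i=1,2$.
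\end{lem}
\begin{proof}
A function of degree $d$ satisfies $x\phi_x+3\tau\phi_\tau=d\phi$. Hence $D\phi=Z\phi_x-\frac d3\phi$ on the line $\tau=1$. On that line the system reads
\begin{equation}\label{linode}
Z\hat g'-g_0\hat w'+c_1\hat g+c_2\hat w=R_1,\qquad Z\hat w'+c_3\hat w+c_4\hat g=R_2,
\end{equation}
with smooth coefficients $c_i(x)$. Here $c_4=-\kappa w_0$ is positive near $\xi_0$. Near that point, substitute $\hat g=(R_2-Z\hat w'-c_3\hat w)/c_4$ in the first equation. This gives
\[
Z^2\hat w''+(c_4g_0+Zc_5)\,\hat w'=c_6\hat w+c_7
\]
with smooth $c_5,c_6,c_7$. The zero of $Z$ is simple and $c_4g_0>0$. After division by $(Z/(x-\xi_0))^2$, the equation therefore has the form \eqref{ode} with $\zeta=x-\xi_0$. Lemma \ref{odelem}(ii) gives a smooth solution of \eqref{linode} near $\xi_0$. Elsewhere $Z\ne0$, so \eqref{linode} is a regular linear system and the solution extends to all $x\in\R$. We extend it to $\tau>0$ by homogeneity.

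It remains to check smoothness up to $\tau=0$. On the half-lines $x=\pm1$ we have $\phi_x=\pm(d\phi-3\tau\phi_\tau)$. There the equations become a linear system in $\tau$ whose coefficients and right-hand side are smooth up to $\tau=0$. The matrix multiplying $(\hat g_\tau,\hat w_\tau)$ equals minus the identity at $\tau=0$. The solution therefore extends smoothly to $\tau=0$.
\end{proof}

\begin{prop}\label{approx}
Let $\nu>0$. There are functions $g$ and $w$, which are finite sums of elements of the spaces $\cH^d$ with $d\ge-m-3$ and $d\ge-2$ respectively, such that
\[
\cN_1(g,w),\ \cN_2(g,w)\in S^m,\qquad\text{and}\qquad g\asymp\rho^{-m-3}\ \text{ for small }\rho .
\]
\end{prop}
\begin{proof}
We construct $g_j\in\cH^{j-m-3}$ and $w_j\in\cH^{j-2}$ by induction. The induction hypothesis is that $\cN_1$ and $\cN_2$, evaluated at the sums of the terms with index less than $j$, are finite sums of homogeneous functions of degrees at least $j-m-6$ and $j-5$, respectively. For $j=1$ this follows from \eqref{inv}, because the viscous terms have degrees $-m-5$ and $-4$.

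Adding $(g_j,w_j)$ changes $\cN_i$ by $L_i(g_j,w_j)$ and by terms of higher integer degree. By Lemma \ref{lin}, we can choose $(g_j,w_j)$ to cancel the terms of degrees $j-m-6$ and $j-5$. This proves the hypothesis for $j+1$. We take $g=\sum_{j\le2m+5}g_j$ and $w=\sum_{j\le2m+5}w_j$. The last assertion holds because $g_0$ is positive on the compact set $\mathbb H\cap\{\rho=1\}$.
\end{proof}

\section{Blow-up results}\label{sec7}
We now turn the approximate solution of the limit problem into an exact solution of \eqref{NS}.

\begin{thm}\label{main}
Let $k\ge0$ be an integer, and let $\Os\subset\R^2$ be a bounded Lipschitz domain with a gap of even order $m\ge3k+12$. For all $\nu,T>0$, there is a control
\[
\bt\in \big(C^k(\overline{\Os}\times[0,T])\big)^2
\]
for which \eqref{NS} has a solution $(\bu,p)$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item The functions $\bu$, $p$ and $\bt$ are $C^\infty$ on $\overline{\Os}\times[0,T)$. They vanish for $t$ near $0$ and outside the closure of the gap.
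\item In the gap, $|\bu|\asymp\rho^{-m-3}$ for small $\rho$. Moreover,
\begin{equation}\label{rate}
\int_{\Os}|\bu(t)|^2\asymp(T-t)^{-(2m+5)/3}\qquad\text{as }t\uparrow T .
\end{equation}
\end{enumerate}
For this control, \eqref{NS} has no weak solution on $(0,T)$.
\end{thm}
\begin{proof}
Take $g,w$ from Proposition \ref{approx}. Fix $r>0$ so small that $2r<r_0$, $r<h$, $r^3<T$, and $g\asymp\rho^{-m-3}$ for $|x|\le2r$, $0<\tau\le r^3$. We work in this range of $x$ and $\tau$. Define the cross flow
\[
f=w-sg,\qquad\text{so that}\qquad e=f_x+sg_x .
\]
Substitution in \eqref{red} gives the identities
\begin{equation}\label{ids}
\begin{aligned}
\cN_1&=g_t+fg_x-f_xg-\nu g_{xx},\\
\cN_2-s\,\cN_1&=f_t+ff_x-\nu f_{xx}-\nu e_x+sg(f_x+e).
\end{aligned}
\end{equation}
Both expressions lie in $S^m$. We also set
\[
b_1=sg(f_x+e),\qquad b_2=f_{xt}+ff_{xx}-f_x^2-\nu f_{xxx}.
\]
We have $s\in S^{m+1}$, and $g,w$ satisfy \eqref{symb} for all $l$. Hence
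\begin{equation}\label{orders}
g\in S^{-m-3},\quad g^{-1}\in S^{m+3},\quad f\in S^{-2},\quad e\in S^{-3},\quad b_1\in S^{-5},\quad b_2\in S^{-6}.
\end{equation}

\noindent\textbf{Step 1: (Claim):} On $|x|\le r$, $0\le z\le h$, there is $q\in S^{-4}$ with $q=0$ at $z=0$ and $z=h$, such that
\begin{equation}\label{qeq}
q_{xx}+q_{zz}-2\frac{g_x}{g}\,q_x=R,\qquad\text{where } R=b_2+\p_xb_1-2\frac{g_x}g\,b_1\in S^{-6}.
\end{equation}
\noindent\textit{Proof of the Claim:} Let $\chi\in C_c^\infty(-2r,2r)$, with $0\le\chi\le1$ and $\chi=1$ on $[-r,r]$. Identify $x=-2r$ with $x=2r$. On the resulting cylinder, solve for each $t<T$
\[
\cL q:=q_{xx}+q_{zz}-2\chi\frac{g_x}g\,q_x=\chi R,\qquad q|_{z=0}=q|_{z=h}=0 .
\]
The operator has smooth coefficients and no zeroth-order term. Thus $q$ exists, is unique, and is smooth in $(x,z,t)$ for $t<T$ (see \cite[Chapters 3 and 6]{GT}). We need bounds that are uniform as $t\uparrow T$.

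We first build a barrier. Let $2<N\le2m+6$, and fix $t$. Let $P(x)\ge0$ be the solution of $g^2(g^{-2}P')'=-\rho^{-N}$ with $P(\pm2r)=0$. Then
\[
P'=-c_0g^2-g^2\int_0^xg^{-2}\rho^{-N}\,dx'
\]
for some $c_0=c_0(t)$. The integrand is comparable to $\rho^{2m+6-N}$, which is nondecreasing in $|x'|$. So the second term is $O(\rho^{1-N})$. Since $\int_{-2r}^{2r}P'=0$ and $\int_{-2r}^{2r}g^2\asymp\tau^{-(2m+5)/3}$, it follows that
\[
|c_0|\le C\tau^{(2m+5)/3}\,\tau^{(2-N)/3}\le C\rho^{2m+7-N}.
\]
Hence $|P'|\le C\rho^{1-N}$. Integrating from the nearer endpoint gives $P\le C\rho^{2-N}$. Now $\cL(\chi P)$ equals $-\rho^{-N}$ for $|x|\le r$ and is uniformly bounded elsewhere. For a large constant $C_1$, the function $\Phi=\chi P+C_1z(h-z)$ therefore satisfies
\begin{equation}\label{barrier}
\cL\Phi\le-\rho^{-N},\qquad 0\le\Phi\le C\rho^{2-N}.
\end{equation}

Suppose that $\phi$ vanishes at $z=0,h$ and that $|\p_x^i\p_z^j\cL\phi|\le C_{ij}\rho^{-N-i-j}$ for all $i,j$. By \eqref{barrier} and the maximum principle, $|\phi|\le C\rho^{2-N}$. Around any point, consider the disc whose radius is one tenth of the value of $\rho$ at that point. On this disc $\rho$ varies by a bounded factor, and the disc meets at most one boundary component. After rescaling it to unit size, the coefficients of $\cL$ have uniformly bounded derivatives of every order. The interior and boundary Schauder estimates then give
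\begin{equation}\label{schauder}
|\p_x^i\p_z^j\phi|\le C'_{ij}\,\rho^{2-N-i-j}\qquad\text{for all }i,j .
\end{equation}

We apply this to $\phi=\p_t^lq$ with $N=6+3l$, successively for $l=0,\dots,k+2$. Note that $N\le3k+12\le m$. We have
\[
\cL\,\p_t^lq=\chi\,\p_t^lR+2\chi\sum_{l'<l}\binom l{l'}\,\p_t^{l-l'}\Big(\frac{g_x}g\Big)\,\p_t^{l'}q_x .
\]
By \eqref{orders} and the cases $l'<l$, the right-hand side is $O(\rho^{-6-3l})$, and each spatial derivative costs one more factor $\rho^{-1}$. Thus \eqref{schauder} applies and gives $q\in S^{-4}$. This proves the claim.

\smallskip
\noindent\textbf{Step 2: The velocity and the pressure.} From now on $|x|\le r$. Equation \eqref{qeq} is the compatibility condition for the system
\begin{equation}\label{alpha}
g^2\alpha_z=b_1-q_x,\qquad g^2\alpha_x=q_z-zb_2 .
\end{equation}
Let $\alpha$ be its solution with $\alpha=0$ at $x=z=0$. By \eqref{orders} and Step 1, $\alpha_x,\alpha_z\in S^{2m}$. Integrate first in $z$ along $x=0$, and then in $x$. Since $\rho$ is nondecreasing along this path and $2m\ge3(k+2)$, we obtain $\alpha\in S^{2m}$. Define
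\[
U_1=g\alpha\in S^{m-3},\qquad V_1=-\int_0^z\p_xU_1\,dz'\in S^{m-4},
\]
and
\begin{equation}\label{ansatz}
U=f+U_1,\qquad V=g-zf_x+V_1,\qquad v=V+sU,\qquad \bu=(U,v),\qquad p=-\nu e+q .
\end{equation}
Subscripts $x$ denote derivatives at fixed $z$. In these coordinates the Cartesian gradient is $(\p_x-s\p_z,\ \p_z)$. Therefore
\[
\operatorname{div}\bu=U_x+V_z=0,\qquad \bu\cdot\nabla=U\p_x+V\p_z ,
\]
and
\[
\Delta=\p_x^2+\p_z^2+\big(s^2\p_z^2-2s\p_x\p_z-\kappa\p_z\big).
\]
The operator in parentheses annihilates $g$ and $f$, and it maps $S^d$ to $S^{d+m-1}$.

Define $\bt=(\theta_1,\theta_2)$ as the left-hand side of the momentum equation in \eqref{NS}. We have
\[
U=f+S^{m-3},\qquad v=g-zf_x+S^{m-4},\qquad v_z=-f_x-\p_xU_1+s\,\p_zU_1 .
\]
In the first component, all terms containing $U_1$ or $V_1$ lie in $S_*^{m-7}$, except $g\,\p_zU_1$. The term $sp_z$ lies in that class too. Hence
\begin{equation}\label{th1}
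\theta_1=f_t+ff_x-\nu f_{xx}-\nu e_x+\big(g\,\p_zU_1+q_x\big)+S_*^{m-7}.
\end{equation}
For the second component, we use $sg\in S^{-2}$ and find
\begin{align*}
v_t-\nu\Delta v&=g_t-\nu g_{xx}-z(f_{xt}-\nu f_{xxx})+S_*^{m-7},\\
Uv_x&=fg_x-zff_{xx}+U_1g_x+S^{m-7},\\
Vv_z&=-f_xg+zf_x^2-g\,\p_xU_1+S^{m-7}.
\end{align*}
Adding $p_z=q_z$ and using \eqref{ids}, we get
\begin{equation}\label{th2}
\theta_2=\cN_1+\big(U_1g_x-g\,\p_xU_1+q_z-zb_2\big)+S_*^{m-7}.
\end{equation}
Now $g\,\p_zU_1=g^2\alpha_z$ and $U_1g_x-g\,\p_xU_1=-g^2\alpha_x$. By \eqref{alpha}, the parenthesis in \eqref{th1} equals $b_1$, and the one in \eqref{th2} vanishes. In view of \eqref{ids}, we conclude that
\begin{equation}\label{res}
\theta_1,\theta_2\in S_*^{m-7}.
\end{equation}

\noindent\textbf{Step 3: The boundary defects.} The vector $\bs N=(-s,1)$ is normal to both arcs, and $\p_{\bs N}=(1+s^2)\p_z-s\p_x$. On either arc, \eqref{dn} is equivalent to $\nu\p_{\bs N}\bu=p\bs N$. This holds exactly when both of the quantities
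\[
\mu=\p_{\bs N}U+s\,\p_{\bs N}v,\qquad \sigma=\nu\,\p_{\bs N}v-p
\]
vanish. From \eqref{ansatz} and the formula for $v_z$,
\[
\p_{\bs N}v=-f_x-sg_x+S^{m-4}=-e+S^{m-4},\qquad \p_{\bs N}U=\p_zU_1-sf_x+S^{2m-3}.
\]
At $z=0$ and $z=h$ we have $q=q_x=0$. There $p=-\nu e$, and \eqref{alpha} gives $\p_zU_1=b_1/g=s(f_x+e)$. The leading terms therefore cancel on both arcs, and
\begin{equation}\label{defect}
\mu|_{z=0,h}\in S^{2m-3},\qquad \sigma|_{z=0,h}\in S^{m-4}.
\end{equation}

\noindent\textbf{Step 4: Localization and removal of the defects.} Let $\omega(x,t)$ be a smooth function that equals $1$ near $(0,T)$ and vanishes when $|x|\ge r/2$ or $\tau\ge r^3/2$. Replace $(U,V,p)$ by
\[
\Big(\omega U,\ \ \omega V-\omega_x\int_0^zU\,dz',\ \ \omega p\Big),
\]
and define $v,\bu,\bt,\mu,\sigma$ from these as before. The relation $U_x+V_z=0$ is preserved. All the changes vanish for small $\rho$, so \eqref{res} and \eqref{defect} still hold.

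To remove $\mu$, let $\psi\in C^\infty([0,h])$ equal $z^2/2$ near $0$ and vanish near $h$. Put
\[
\Psi=-\frac{\mu|_{z=0}\,\psi(z)+\mu|_{z=h}\,\psi(h-z)}{(1+s^2)^2}\in S^{2m-3},
\]
and add $(\Psi_z,-\Psi_x)$ to $(U,V)$. The velocity remains divergence free. On both arcs $\Psi=\Psi_z=0$, so $\mu$ changes there by $(1+s^2)^2\Psi_{zz}=-\mu$. Thus the new $\mu$ vanishes on both arcs. The added velocity lies in $S^{2m-4}$, while the previous velocity lies in $S^{-m-3}$. Hence $\bt$ changes by terms in $S_*^{m-8}$, and the traces of $\sigma$ remain in $S^{m-4}$.

To remove $\sigma$, add $(1-z/h)\,\sigma|_{z=0}+(z/h)\,\sigma|_{z=h}$ to $p$. This leaves $\mu$ unchanged and changes $\bt$ by terms in $S^{m-5}$. Condition \eqref{dn} now holds exactly on both arcs, and
\begin{equation}\label{final}
\theta_1,\theta_2\in S_*^{m-8}.
\end{equation}

\noindent\textbf{Step 5: Conclusion.} The functions $\bu,p,\bt$ vanish for $|x|\ge r/2$ and for $\tau\ge r^3/2$. Extend them by zero to the rest of $\Os$ and to all earlier times. The extensions are smooth on $\overline{\Os}\times[0,T)$ and vanish near $\Gamma_0$. They satisfy all five equations of \eqref{NS}, which proves (i).

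Since $m-8\ge3(k+1)$, estimate \eqref{final} shows that all derivatives of $\bt$ of order at most $k+1$ are bounded. The derivatives of order at most $k$ are therefore uniformly continuous, and $\bt$ extends to a $C^k$ function up to $t=T$.

For small $\rho$ we have $\bu=(0,g)+O(\rho^{-3})$, and elsewhere $\bu$ is bounded. Hence $|\bu|\asymp\rho^{-m-3}$ for small $\rho$, and for small $\tau$
\[
\int_{\Os}|\bu(t)|^2\asymp\int_{-r}^r(x^6+\tau^2)^{-(m+3)/3}\,dx\asymp\tau^{-(2m+5)/3}.
\]
This proves (ii). Finally, by Lemma \ref{uniq}, a weak solution on $(0,T)$ would coincide with $\bu$ on $(0,T')$ for every $T'<T$. By \eqref{rate}, it could not belong to $L^\infty(0,T;(L^2(\Os))^2)$.
\end{proof}

Theorem \ref{main} applies for every $k$ to the periodic perforations (a) and the channels (b) of Section \ref{sec2}. By (c), for each $k$ it also applies to a $C^1$-dense set of smooth perforations of a convex domain with at least two holes. For the OCP it has the following consequence.

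\begin{cor}
Under the assumptions of Theorem \ref{main}, there are admissible controls $\bt_j\in(C^\infty(\overline{\Os}\times[0,T]))^2$ that converge in $C^k$ to a control that is not admissible. Along this sequence, the cost \eqref{cost} tends to infinity for every $\bu_d$ and every $\beta$.
\end{cor}
\begin{proof}
Extend $\bt$ and $\bu$ by zero to $t<0$, and put $\bt_j(t)=\bt(t-1/j)$. Then $\bt_j\to\bt$ in $C^k$. Both $\bt_j$ and its state $\bu(t-1/j)$ are smooth on $[0,T]$. Since $(2m+5)/3>1$, estimate \eqref{rate} shows that the norm of this state in $L^2(\Os\times(0,T))$ tends to infinity.
\end{proof}

\section{Conclusions}
The planar Navier--Stokes system with mixed no-slip and do-nothing conditions is not globally solvable in general. In a domain with a gap of order $m\ge3k+12$, a $C^k$ control can produce infinite energy from rest in finite time. In a straight channel, a smooth control can have an unbounded set of stationary states. In these geometries, the bound of the state by the control that underlies the Stokes theory has no Navier--Stokes counterpart. A general existence theory for the evolution problem must therefore restrict the data or the geometry, or change the boundary condition.

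The blow-up construction uses a nonzero control, the gradient form of the condition \eqref{dn}, and the arcs of Definition \ref{gap}. It gives any prescribed finite smoothness of the control at time $T$, but not $C^\infty$ smoothness. We do not know whether, in the presence of a no-slip wall, blow-up also occurs without forcing, for circular holes, or for a channel with exactly flat ends.

\end{document}
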